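# The Succinctness of Knowing Whether

Claude

*Autonomous unpublished manuscript*

## Abstract

On S5 models, knowing whether and knowing that are definable from each other. We show that with two or more agents each is exponentially more succinct than the other, even if further Boolean connectives are added to the target language. One direction proves a conjecture of Fan, Wang and van Ditmarsch.

We then compare all languages that extend one of these two by bi-implication and finitely many *attitudes*, each available to every agent. An attitude is an operator whose value depends only on which combinations of truth values of its arguments the agent considers possible. On S5 with at least two agents, translation between two such languages is either polynomial or exponential, and a finite test decides which. None of these languages is most succinct, but one operator that is not an attitude simulates all of them polynomially. For arbitrary definable operators on S5 with at least four agents, it is undecidable whether knowing whether can be translated at polynomial cost.

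## 1 Introduction

Fan, Wang and van Ditmarsch [FWvD13, FWvD15] developed epistemic logic with 'knowing whether' as its only modality. They showed that on reflexive models it has the same expressive power as the logic of 'knowing that'. For knowledge proper, then, any advantage of the new primitive must lie in how it says things. At the end of [FWvD13] they conjecture such an advantage: on reflexive models with at least two agents, knowing whether should be exponentially more succinct.

The question arises for any choice of epistemic primitives. An agent may know whether $p$ on the supposition that $q$, know which of several alternatives holds, or know how many of them hold. Each of these can be paraphrased with knowing that, but the paraphrase repeats its arguments, and repetitions multiply when agents reason about each other. Can a better translation avoid this? In propositional logic it always can, up to a polynomial [Pra75].

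Exponential gaps are known between contingency logic and basic modal logic [vDFvdHI14], and between modal logic with and without bi-implication [BKS24]. Lower bounds on S5 are harder, and those of [FvdHIK11] use four agents. Symmetry is one obstacle: a formula can leave a truth value in neighbouring worlds and fetch it later, so that the model serves as its memory. We construct models in which that memory is useless.

We prove the conjecture on two-agent S5, and we also prove its converse. Our main result, Theorem 12, classifies all finite vocabularies of attitudes that contain bi-implication and one of the two knowledge operators, on S5 with at least two agents. A polynomial translation exists exactly when every operator can be defined with a single occurrence of any one chosen argument. This condition is decidable, and when it fails the gap is exponential.

Section 2 gives the definitions, and Section 3 the tools for upper and lower bounds. Section 4 compares knowing whether with knowing that. Section 5 proves the classification. Section 6 treats operators that are not attitudes, and Section 7 discusses earlier work.

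## 2 Syntax and semantics of logics of attitudes

**Definition 1 (Languages and models).** Fix a finite set of agents. The language **EL** is built from propositional variables with $\top,\neg,\wedge$ and $K_i$. The language **PLKw** has $Kw_i$ in place of $K_i$. A *model* is a set of worlds with a valuation and an equivalence relation for each agent $i$, whose classes are the *$i$-cells*. At a world, $K_i\varphi$ holds if $\varphi$ is true throughout its $i$-cell, and $Kw_i\varphi$ holds if $\varphi$ has a constant truth value on that cell.

Thus all models are S5 models, and equivalence means equivalence on S5. Our lower bounds hold a fortiori on larger classes, such as the reflexive models. We identify sets with their characteristic functions.

**Definition 2 (Vocabulary, succinctness).** An *operator* is given by an **EL** formula $O(x_1,\dots,x_k)$. The expression $O(\varphi_1,\dots,\varphi_k)$ means the substitution instance, but $O$ counts as one node. The *size* of a formula is the number of nodes in its syntax tree. A *vocabulary* is a finite set of operators containing $\top,\neg,\wedge,\leftrightarrow$, and either all $K_i$ or all $Kw_i$.

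- $B\preceq B'$ means that every $B$-formula has an equivalent $B'$-formula of polynomially bounded size.
- $B$ is *exponentially more succinct* than $B'$ if there are $B$-formulas $\varphi_n$ of size $O(n)$, in a fixed finite set of variables, such that every $B'$-formula equivalent to $\varphi_n$ has size at least $2^n$.

We use the same terms for **EL** and **PLKw**. Since $K_i\varphi\equiv\varphi\wedge Kw_i\varphi$, all vocabularies are equally expressive, and translations of size $2^{O(n)}$ always exist.

Write $\varphi\oplus\psi$ for $\neg(\varphi\leftrightarrow\psi)$. The formula
$$(\alpha\wedge x)\oplus\beta \tag{1}$$
applies to $x$ any of the four unary Boolean functions, as selected by $\alpha$ and $\beta$. It contains $x$ once.

**Definition 3 (Attitude).** A $k$-ary *attitude*, $k\ge1$, is a function $O$ from non-empty subsets of $\{0,1\}^k$ to $\{0,1\}$. The value of $O_i(\varphi_1,\dots,\varphi_k)$ at a world is $O(S)$, where $S$ is the set of values of $(\varphi_1,\dots,\varphi_k)$ on its $i$-cell. An *attitude vocabulary* is a vocabulary consisting of Boolean connectives and attitudes, with each attitude available to every agent.

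Both $K$ and $Kw$ are attitudes, and so are the examples in the introduction. We next describe what an attitude can do with one argument when the others are held fixed.

**Definition 4 (Pattern, view, minor).** Let $C$ be a finite non-empty set of *colours*. A *pattern* $\pi$ assigns to each colour one of the sets $\{0\},\{1\},\{0,1\}$, written $0,1,*$. A colour is *pure* in $\pi$ if its value is not $*$. The constant patterns are $\vec0,\vec1,\vec *$.

If the worlds of a cell are coloured, its *view* of a set $X$ assigns to each colour in the cell the set of values that $X$ takes on the cell's worlds of that colour.

Let $O$ be a $k$-ary attitude and $j\le k$. A *minor* of $(O,j)$ is a function on patterns of the form
$$\pi\mapsto u\Big(O\Big(\bigcup_{c\in C}h_c[\pi(c)]\Big)\Big).$$
Here $u$ is a unary Boolean function, $h_c:\{0,1\}\to\{0,1\}^k$, and $h_c(0),h_c(1)$ differ at most at position $j$.

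Minors include the constants. They are closed under negating the output and under exchanging $0$ and $1$ in any colour.

## 3 Upper and lower bounds

### 3.1 Linear definitions

**Definition 5 (Linearly definable).** An operator $O(x_1,\dots,x_k)$ is *linearly definable* in $B'$ if, for each $j$, it is equivalent to a $B'$-formula in which $x_j$ occurs at most once.

By (1), Boolean connectives are linearly definable in every vocabulary. The following lemma is proved for Boolean operators in [BKS24], and the same idea works in general.

**Lemma 6.** *If every operator of $B$ is linearly definable in $B'$, then $B\preceq B'$.*

*Proof.* Let $d\ge2$ bound the sizes of the definitions. Translate each node using a definition in which a largest argument occurs at most once. In a formula of size $n$, a path from the root enters one of the other arguments at most $\log_2n$ times. So each node is copied at most $d^{\log_2n}$ times, and the translation has size at most $d\,n^{1+\log_2d}$. ∎

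### 3.2 Gates and barriers

Fix distinct agents $a,b$. We shall make a formula carry one bit along a chain of identical models.

**Definition 7 (Gate).** A *gate* is a model partitioned into finitely many colours, with four distinct $b$-cells $s_0,s_1,o_0,o_1$, such that:

- each colour is the truth set of a variable, and all other variables are false;
- $s_0\cup s_1$ and $o_0\cup o_1$ are colours;
- for every agent $i$, the colour of a world determines which colours occur in its $i$-cell.

A union of colours is *public*. The *chain* of the gate consists of copies indexed by $\mathbb Z$, in which $o_e$ of copy $k$ and $s_e$ of copy $k+1$ are merged into one $b$-cell $J^k_e$.

In a gate, having the same colour is a bisimulation. So operators send public sets to public sets.

**Definition 8 (Crossing, barrier).** A formula $\theta(x)$ with one occurrence of $x$ *crosses* the gate if the following holds in the chain. Whenever $x$ has value $e$ throughout $J^{k-1}_e$ for $e=0,1$, then $\theta$ has value $e$ throughout $J^k_e$ for $e=0,1$.

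Let $B$ be a vocabulary whose only operators mentioning $b$ are attitudes of $b$. A *barrier* for $B$ is a family $\mathcal C$ of subsets of the gate, containing the public sets, such that:

- **(B1)** $o_0$ and $o_1$ have the same view of each member of $\mathcal C$.
- **(B2)** An operator of $B$ with one argument in $\mathcal C$ and the others public yields a member of $\mathcal C$. For an attitude of $b$, this remains so when the result is reset to arbitrary constants on $s_0$, on $s_1$ and on $o_0\cup o_1$.

**Lemma 9 (Gate Lemma).** *Suppose $\theta$ crosses a gate that has a barrier for $B$, and let $q$ be a new variable. For $n\ge1$, every $B$-formula equivalent to $\theta^{n+1}(q)$ has size at least $2^n$.*

*Proof.* In the chain, make $q$ true exactly on $J^0_1$. Let $\mathcal A_k$ consist of the sets that are public on every copy after $k$. Let $\mathcal C_k$ consist of the members of $\mathcal A_{k+1}$ whose restriction to copy $k+1$ is in $\mathcal C$. Thus $\mathcal A_k\subseteq\mathcal C_k\subseteq\mathcal A_{k+1}$.

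An operator with one argument in $\mathcal C_k$ and the others in $\mathcal A_k$ yields a member of $\mathcal C_k$. If it does not mention $b$, it is evaluated copy by copy, and (B2) applies. If it is an attitude of $b$, then by (B1) it has the same value on $J^m_0$ and $J^m_1$ for all $m\ge k+1$. The result is therefore public after copy $k+1$, and on copy $k+1$ it is a reset allowed by (B2).

We show by induction on formulas that a formula of size less than $2^k$ has its truth set in $\mathcal C_k$. Formulas of size one have theirs in $\mathcal A_1$. In a compound formula, a largest argument has its truth set in $\mathcal C_k$. Every other argument has size less than $2^{k-1}$, so its truth set is in $\mathcal C_{k-1}\subseteq\mathcal A_k$. The previous paragraph completes the induction.

Finally, $\theta^{n+1}(q)$ has value $e$ throughout $J^{n+1}_e$. By (B1), its truth set is not in $\mathcal C_n$. ∎

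For a set $\Gamma$ of colours, let $\Diamond_i^\Gamma\varphi$ say that $\varphi$ holds at some world of the $i$-cell with colour in $\Gamma$. Reading $\Gamma$ as a disjunction of variables, this is $\neg K_i\neg(\Gamma\wedge\varphi)$. If the cell has a colour outside $\Gamma$, it is also $\neg Kw_i(\Gamma\wedge\varphi)$. We rely on its value only at such cells, so it is available in both **EL** and **PLKw**.

### 3.3 Gates with two agents

In Sections 4 and 5, any agents besides $a,b$ receive the relation of $a$. A gate is then a bipartite multigraph: its vertices are the $a$-cells and $b$-cells, and its coloured edges are the worlds. Cells of one agent that have the same colours form a *sort*. An *$i$-signal* is a set of $i$-cells, identified with its union.

A *step* turns a signal of one agent into a signal of the other. It is given by one pair $(F,j)$, with $F$ an attitude, and by a minor of $(F,j)$ for each sort of the second agent. The new value of a cell is that minor applied to the cell's view. Using (1) inside and outside $F$, a step is expressed by a formula with one occurrence of the input signal. A *$B$-step* is a step with $F$ in $B$.

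**Lemma 10.** *Let $B$ be an attitude vocabulary. Suppose $\mathcal S_a,\mathcal S_b$ are non-empty families of $a$-signals and $b$-signals such that:*

1. *both are closed under applying a unary Boolean function on each sort, and $\mathcal S_b$ is closed under changing values at $s_0,s_1$;*
2. *$o_0$ and $o_1$ have the same view of every signal in either family;*
3. *every $B$-step leads from $\mathcal S_a$ into $\mathcal S_b$, and from $\mathcal S_b$ into $\mathcal S_a$.*

*Then the gate has a barrier for $B$.*

*Proof.* Let $\mathcal C$ consist of the sets obtained from these signals by applying a unary Boolean function on each colour. It contains the public sets and satisfies (B1). It also satisfies (B2) for Boolean connectives.

Apply an attitude to a member of $\mathcal C$ and to public sets. If the attitude and the underlying signal belong to the same agent, the effect is a unary function on each sort. Otherwise it is a $B$-step. Resets are covered by item 1. ∎

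## 4 Knowing whether and knowing that

**Theorem 11.** *On S5 with at least two agents,* **PLKw** *is exponentially more succinct than* **EL**, *and* **EL** *is exponentially more succinct than* **PLKw**. *Both statements remain true if finitely many Boolean connectives are added to the target language.*

*Proof.* We use two gates. Each has five consecutive sorts
$$\{s_0,s_1\},\quad T,\quad\{l,m,r\},\quad\{d_0,d_1\},\quad\{o_0,o_1\},$$
with edges of colours $1,2,3,4$ between them. The neighbours of $d_0$ are $l,r,o_0$, and those of $d_1$ are $l,m,r,o_1$. The gates differ in the cells of $T$ and their neighbours:

| Cell | Gate 1 (stops $K$) | Gate 2 (stops $Kw$) |
|---|---|---|
| $t$ | $s_0,\ l$ | $s_0,\ l$ |
| $t'$ | $s_1,\ m,\ r$ | $s_1,\ l$ |
| $t''$ | absent | $s_0,\ s_1,\ m,\ r$ |
| $z$ | $s_0,\ s_1,\ m$ | $s_1,\ m$ |

*Crossing.* Define a **PLKw** formula $\theta_1$ and an **EL** formula $\theta_2$ by
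$$\theta_1=\Diamond_b^4\Diamond_a^3\Diamond_b^2\,\neg Kw_a\,\Diamond_b^{1,2}\neg\Diamond_a^1\neg x,\qquad
\theta_2=\Diamond_b^4\Diamond_a^3\Diamond_b^2\,K_a\neg\Diamond_b^{1,2}\neg\Diamond_a^1x .$$
Reading from the inside, $\theta_1$ selects in Gate 1 first $\{t'\}$, then $\{s_1,m,r\}$, then $\{z\}$. In Gate 2, $\theta_2$ selects $\{t\}$, then $\{s_0,l\}$, then $\{z\}$. Both continue with $\{m\},\{d_1\},\{o_1\}$.

*Barriers.* Say that a signal *isolates* a cell if its value there differs from its value at every other cell of that sort. Let $\mathcal S_a$ consist of the signals that agree on $d_0,d_1$ and do not isolate $z$. Let $\mathcal S_b$ consist of those that agree on $o_0,o_1$ and do not isolate $m$. Items 1 and 2 of Lemma 10 are clear. We check item 3 for $K$ in Gate 1 and for $Kw$ in Gate 2. Write $N(A)$ for the neighbours of $A$ in the sort under consideration.

Take a step from $\mathcal S_a$. The cells $o_0,o_1$ have equal views. All edges of colour 3 carry the same value. So on $\{l,m,r\}$, both $K$ and $Kw$ yield $N(A)$ or its complement, for some $A\subseteq T$ with $A\ne\{z\}$. In either gate, $N(A)=\{m\}$ forces $A=\{z\}$, and $r\in N(A)$ forces $m\in N(A)$. Hence $m$ is not isolated.

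Take a step from $\mathcal S_b$. Since $m$ is not isolated, $d_0,d_1$ have equal views. It remains to show that $z$ does not become isolated.

In Gate 1, up to complement, the result on $T$ is $N(A)\cup N(A')$, where $A\subseteq\{s_0,s_1\}$ and $A'\subseteq\{l,m,r\}$, with $A'\ne\{l,r\}$. If $A\neq\emptyset$ or $m\in A'$, this set contains $z$ and another cell. Otherwise it omits $z$ and another cell.

In Gate 2, let $v$ give the values of the argument of $Kw$ on the edges from $T$ to $s_0,s_1,l,m,r$. Then $v$ does not isolate $m$. Suppose the result isolates $z$. As $t,t'$ agree, $v(s_0)=v(s_1)$. As $t',z$ disagree, $v(l)\ne v(m)$, whence $v(m)=v(r)$. But then $t''$ and $z$ agree, a contradiction.

Lemmas 9 and 10 now give both bounds. ∎

## 5 Classification

### 5.1 The criterion

**Theorem 12.** *Let $B,B'$ be attitude vocabularies. On S5 with at least two agents, the following are equivalent.*

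1. *$B\preceq B'$.*
2. *Every operator of $B$ is linearly definable in $B'$.*
3. *For every $k$-ary attitude $O$ of $B$ and every $j\le k$, there are an attitude $F$ of $B'$ and a position $j'$ such that every minor of $(O,j)$ with at most $2^{k-1}$ colours is a minor of $(F,j')$.*

*These conditions are decidable. If they fail, $B$ is exponentially more succinct than $B'$.*

Condition 3 is a finite check, and 2 implies 1 by Lemma 6.

To derive 2 from 3, fix $O_i$ and $j$. Colour each world by the values of the other $k-1$ arguments. For a non-empty $P\subseteq\{0,1\}^{k-1}$, let $\chi_P$ say that the colours in the $i$-cell are exactly $P$. It can be written in $B'$ without $x_j$. On these cells, the value of $O_i$ is $f_P(\pi)$, where $\pi$ is the view of $x_j$ and $f_P$ is a minor of $(O,j)$.

By condition 3, each $f_P$ is a minor of the same $(F,j')$, with data $u^P$ and $h_c^P$. Use the $\chi_P$ and the colours to give $F_i$ the arguments $h^P_c(x_j)$. Only position $j'$ needs $x_j$, and by (1) it needs it once. Applying $u^P$ by (1) gives the required definition.

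It remains to prove the exponential bound when condition 3 fails. We need two facts about patterns.

**Lemma 13.**

*(a) Suppose $O$ is $k$-ary and $(O,j)$ has a non-constant minor. Over any set of more than $2^k$ colours, the condition $\pi(w)=e$ is a minor of $(O,j)$, for each colour $w$ and $e\in\{0,1\}$.*

*(b) Let $f,g$ be Boolean-valued functions on the patterns over one colour set. Suppose $f$ is non-constant, $f(\vec *)=0$ and $g\notin\{f,\neg f\}$. Then there are $y,z$ with $f(y)=0$, $f(z)=1$ and $g(y)=g(z)$, such that one of the following holds:*

- *$y(c)\cap z(c)\neq\emptyset$ for some colour $c$;*
- *$f$ is true only at $z$, and $y,z$ are pure and opposite at every colour.*

*Proof.* (a) Take a pattern at which the minor differs from its value at $\vec *$, and change its pure colours to $*$ one at a time. At some point the value changes. This gives a set $S$, a tuple $s\in S$ and a tuple $t$ differing from $s$ only at position $j$, with $O(S)\ne O(S\cup\{t\})$. Put $h_w(e)=s$ and $h_w(1-e)=t$. Let the other maps be constant, with $S$ as their set of values. The resulting set of tuples is $S$ if $\pi(w)=e$, and $S\cup\{t\}$ otherwise.

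(b) We may assume $g(\vec *)=0$. If $f(z)=1$ and $g(z)=0$ for some $z$, take $y=\vec *$. Otherwise there is $y$ with $f(y)=0$ and $g(y)=1$, and any $z$ with $f(z)=1$ has $g(z)=g(y)$. If no such $z$ meets $y$ at any colour, the second alternative holds. ∎

### 5.2 The gate

Suppose condition 3 fails for $(O,j)$, with $O$ of arity $k$. Choose a finite family $\Phi$ of non-constant minors of $(O,j)$ such that, for every $(F,j')$ from $B'$, some $f\in\Phi$ is not a minor of $(F,j')$. Take their colour sets $C_f$ to be disjoint.

By the closure properties of minors we may assume $f(\vec *)=0$. We may also assume that if $f$ is true at exactly one pattern, and all colours are pure in it, then that pattern is $\vec1$. Such an $f$ is called *special*.

The gate will contain a number of tests, each with two cells that must be told apart. The ability to tell them apart comes from three cells called anchors. Once the anchors disagree, earlier results cannot usefully be remembered, so all tests must be passed in one step. The attitude $O$ can do this, but no attitude of $B'$ can.

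There are three kinds of *test*:

- an *ordinary* test for each tuple $(f,\pi^0,\pi^1,c,e)$ with $f\in\Phi$, $f(\pi^0)=0$, $f(\pi^1)=1$ and $e\in\pi^0(c)\cap\pi^1(c)$;
- a *special* test for each special $f$;
- a *sentinel* test for each $e\in\{0,1\}$.

The $b$-cells are $s_0,s_1,o_0,o_1$ and the *ports*. The ports are the three *anchors* $A_0,A_1,A_2$ and two *readers* $r_\tau^0,r_\tau^1$ for each test $\tau$.

Some ports have a *charge*. The anchor $A_0$ has charge 0, and $A_1,A_2$ have charge 1. Both readers of an ordinary test $(f,\pi^0,\pi^1,c,e)$ have charge $e$. The other readers have no charge.

We now list the $a$-sorts and all edges. Different sorts have disjoint colour sets, and $d$ ranges over $\{0,1\}$. In an *idle* colour, every cell of the sort is joined to every port.

1. **Sort $f$**, for $f\in\Phi$, has colours $C_f$ and cells $u^0_\tau,u^1_\tau$ for each test $\tau$ of $f$.
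   - If $\tau=(f,\pi^0,\pi^1,c,e)$, join $u^d_\tau$ to $r^d_\tau$ in colour $c$. Also join it to $A_{e'}$ in colour $c'$ whenever $e'\in\pi^d(c')$.
   - If $\tau$ is special, join $u^d_\tau$ to $r^d_\tau$ in every colour of $C_f$.

2. **The sentinel sort** for $e$ has a colour $w_e$ and $2^k$ *reading* colours. Let $\tau$ be its test. Join $u^d_\tau$ to $r^d_\tau$ and to all three anchors in every reading colour. Join it to all ports of charge $e$ in colour $w_e$. In addition, join $u^0_\tau$ to $A_{1-e}$ in colour $w_e$.

3. **The feeder sort** has colours $\mathit{in},\lambda_1,\lambda_2$, together with $2^k$ idle colours. Its cells are $t_0,t_1$. Join $t_d$ to $s_d$ in colour $\mathit{in}$. Join $t_0$ to every port in both $\lambda_1$ and $\lambda_2$. Join $t_1$ to $A_2$ in $\lambda_1$, and to all ports of charge 1 in $\lambda_2$.

4. **The loader sort** has a colour $\lambda_3$ and one idle colour. For each special test $\tau$ it has cells $l^0_\tau,l^1_\tau$. In colour $\lambda_3$, join $l^d_\tau$ to $A_0,A_1,r^d_\tau$, and join $l^1_\tau$ also to $A_2$. There are two further cells. In $\lambda_3$, one is joined to the three anchors, and the other to every port except $A_2$.

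5. **The cube** has colours $\kappa,\mathit{out}$, and a cell $v_\omega$ for each function $\omega$ from tests to $\{0,1\}$. In $\kappa$, join $v_\omega$ to the three anchors and to all $r_\tau^{\omega(\tau)}$. In $\mathit{out}$, join $o_1$ to every $v_\omega$, and $o_0$ to every $v_\omega$ except $v_{1\cdots1}$.

Each sort in items 1 and 2 has one further *padding* cell, joined to every port in every colour of the sort.

Every $a$-cell has all the colours of its sort, and every port has all colours except $\mathit{in}$ and $\mathit{out}$. So this is a gate.

**Lemma 14.** *Some $B$-formula crosses this gate.*

*Proof.* Compose the following operations. The right column lists the cells selected, among the sorts used by the next operation. In the two steps with $(O,j)$, sorts not mentioned receive the constant minor 0. Lemma 13(a) supplies the minors for the feeder and sentinel sorts.

| | Operation | Cells selected |
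|---|---|---|
| 1 | $\Diamond_a^{\mathit{in}}$ | $t_1$ |
| 2 | $\Diamond_b^{\lambda_1}$ | $A_2$ |
| 3 | $\Diamond_a^{\lambda_3}$ | the loaders joined to $A_2$ in $\lambda_3$ |
| 4 | $\Diamond_b^{\lambda_3}$ | the anchors, and $r^1_\tau$ for special $\tau$ |
| 5 | step with $f$ on each special sort $f$, and $\pi(\lambda_1)=1$ on the feeders | $t_1$, and $u^1_\tau$ for special $\tau$ |
| 6 | $\Diamond_b$ over $\lambda_2$ and all $C_f$ | the ports of charge 1, and $r^1_\tau$ for special $\tau$ |
| 7 | step with $f$ on each sort $f$, and $\pi(w_e)=e$ on each sentinel sort | all $u^1_\tau$ |
| 8 | $\Diamond_b$ over all $C_f$ and all reading colours | the anchors and all $r^1_\tau$ |
| 9 | $\neg\Diamond_a^\kappa\neg$ | $v_{1\cdots1}$ |
| 10 | $\Diamond_b^{\mathit{out}}$ | $o_1$ |

In line 5, a special $f$ selects the cells all of whose neighbours were selected in line 4. Every cell of its sort, except $u^1_\tau$ for its special test, has an unselected reader as a neighbour.

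In line 7, each charged port carries its charge. So the cells of an ordinary test have views $\pi^0,\pi^1$, and those of a special test have views $\vec0,\vec1$. Padding cells have view $\vec *$. In a sentinel sort, only $u^1_\tau$ sees exactly $e$ in colour $w_e$.

In line 8, the anchors are selected through the reading colours. ∎

**Lemma 15.** *This gate has a barrier for $B'$.*

*Proof.* For a test $\tau$, let $\sigma_\tau$ exchange $u^0_\tau$ with $u^1_\tau$ and $r^0_\tau$ with $r^1_\tau$. For special $\tau$ it also exchanges $l^0_\tau$ with $l^1_\tau$. It flips coordinate $\tau$ in the cube and fixes all other cells. Call a signal *blind to $\tau$* if it is invariant under $\sigma_\tau$.

Let $\mathcal S_a$ consist of the $a$-signals blind to some test. Let $\mathcal S_b$ consist of the $b$-signals that are blind to some test and agree on $o_0,o_1$.

Item 1 of Lemma 10 is clear. For item 2, an $a$-signal blind to $\tau$ has the same value at $v_{1\cdots1}$ as at its image under $\sigma_\tau$, which is a neighbour of $o_0$.

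The neighbours of $r^0_\tau$ and $r^1_\tau$ correspond under $\sigma_\tau$, colour by colour. So these readers have equal views of an $a$-signal blind to $\tau$. Hence every step leads from $\mathcal S_a$ into $\mathcal S_b$.

Now let $X\in\mathcal S_b$ be blind to $\tau$, and let $Y$ result from $X$ by a step with $(F,j')$ from $B'$.

Suppose first that $X$ agrees on the three anchors. Consider two $a$-cells exchanged by $\sigma_\tau$. In each colour, their neighbouring readers correspond under $\sigma_\tau$, and either both cells or neither are joined to some anchor. Since $X$ also agrees on $o_0,o_1$, the two cells have equal views. Thus $Y$ is blind to $\tau$.

Suppose now that $X$ does not agree on the anchors. Every cube cell sees $*$ in $\kappa$, so $Y$ is constant on the cube. It suffices to find a test $\rho$ such that $Y$ agrees on $u^0_\rho,u^1_\rho$ and, for special $\rho$, on $l^0_\rho,l^1_\rho$.

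*Case 1: for some $e$, $X$ is not constant on the ports of charge $e$.* Both cells of the sentinel test for $e$ see $*$ in $w_e$. They also see $*$ in every reading colour, because of the anchors. Take this test as $\rho$.

*Case 2: $X$ is constant on the ports of each charge.* Then $X(A_1)=X(A_2)$, so $X(A_0)\ne X(A_1)$. As minors are closed under negating the input, we may assume that each charged port carries its charge.

Choose $f\in\Phi$ that is not a minor of $(F,j')$, and let $g$ be the minor used on sort $f$. Then $g\notin\{f,\neg f\}$. Take $y,z$ from Lemma 13(b).

- If $e\in y(c)\cap z(c)$, let $\rho=(f,y,z,c,e)$. Its cells have views $y$ and $z$, and $g(y)=g(z)$.
- Otherwise $f$ is special and $g(\vec0)=g(\vec1)$. Let $\rho$ be its special test. Each of $u^0_\rho,u^1_\rho$ has a single neighbour, and hence view $\vec0$ or $\vec1$. So $Y$ agrees on them. Both loaders of $\rho$ see $*$ in every colour, so $Y$ agrees on them too.

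In all cases $Y\in\mathcal S_a$, and Lemma 10 applies. ∎

Lemmas 9, 14 and 15 complete the proof of Theorem 12.

**Corollary 16.** *On S5 with at least two agents, for every attitude vocabulary $B'$ there is an attitude whose addition makes it exponentially more succinct.*

*Proof.* Let $r$ bound the arities in $B'$, and take $m>2^{r+1}$. The attitude $\bigwedge_{c\le m}\neg K\neg(p_c\wedge x)$ has, at $x$, the minor '$1\in\pi(c)$ for all $c$' on $m$ colours.

In an $m$-colour minor from $B'$, two colours have the same map $h_c$. Starting from $\vec *$ and changing one of them to $0$ does not affect that minor, but it does affect ours. So condition 3 of Theorem 12 fails. ∎

## 6 Beyond attitudes

### 6.1 One operator for all attitudes

Corollary 16 gives an unending hierarchy of attitude vocabularies. Nevertheless, the whole hierarchy has a finite upper bound. Put
$$V_i(x,p_1,p_2,p_3)=(p_1\wedge x)\oplus\big(p_2\wedge K_i(p_3\to x)\big).$$
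This is not an attitude, since its value can vary within an $i$-cell.

**Theorem 17.** *Let $B^*$ consist of $\top,\neg,\wedge,\leftrightarrow$ and all $K_i,V_i$. On S5, every attitude vocabulary $B$ satisfies $B\preceq B^*$.*

*Proof.* By Lemma 6, it suffices to define an attitude $O_i$ with one occurrence of a chosen argument $x$. Use the colours, the formulas $\chi_P$ and the functions $f_P$ of Section 5.1.

We repeatedly replace $x$ by $V_i(x\oplus\beta,\gamma_1,\gamma_2,\gamma_3)\oplus\beta$, where $\beta$ and the $\gamma$'s do not contain $x$. Nothing changes where $\gamma_1$ is true and $\gamma_2$ is false. Using $\chi_P$, we can therefore treat each colour set $P$ in turn. We must transform a cell with view $\pi$ into one with constant value $f(\pi)$, where $f=f_P$. By negating on these cells at the end, we may assume $f(\vec *)=0$.

Let $D\subseteq P$, $\alpha:D\to\{0,1\}$ and $t\in P$. One replacement performs this move:

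> If every $c\in D$ is pure with value $\alpha(c)$, negate $x$ on colour $t$.

Indeed, take $\gamma_1=\top$, $\gamma_2=\chi_P\wedge t$ and $\gamma_3=D$, and let $\beta$ select the colours where $\alpha$ is 0.

Fix a non-empty $L\subseteq P$, and consider moves with $t\in L$ and $D\in\{L\setminus\{t\},L\}$. They leave the view unchanged unless all colours of $L$ are pure. On $\{0,1\}^L$, the first kind transposes two adjacent vertices. The second sends one vertex to a neighbour and fixes the rest. The permutations of a finite set, together with one such map, generate all its self-maps. So we can apply any map to the values of $L$, conditionally on all colours of $L$ being pure.

Process the non-empty $L\subseteq P$ in order of decreasing size, as follows.

1. If $L$ is pure with values $\alpha$, set all of $L$ to $f(\alpha^*)$, where $\alpha^*$ extends $\alpha$ by $*$ outside $L$.
2. For each $c\in P\setminus L$, if $L\cup\{c\}$ is pure, copy the value of $c$ to all of $L$.

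Let $L_0$ be the set of pure colours of $\pi$. It never changes, and stages with $L\not\subseteq L_0$ do nothing. If $L_0\ne\emptyset$, stage $L_0$ is the first to act, and it sets all of $L_0$ to $f(\pi)$. At each later stage $L\subsetneq L_0$, instruction 2 undoes instruction 1. So at the end, $f(\pi)=1$ exactly when some colour is pure with value 1. This also holds if $L_0=\emptyset$.

For each colour $t$, now replace $x$ on $t$ by $K_i(t\to x)$. For this take $\beta=\bot$, $\gamma_2=\gamma_3=\chi_P\wedge t$ and $\gamma_1=\neg\gamma_2$. Finally replace $x$ on the whole cell by $\neg K_i\neg x$, taking $\beta=\gamma_3=\top$, $\gamma_2=\chi_P$ and $\gamma_1=\neg\chi_P$. The result is $f(\pi)$. ∎

### 6.2 Undecidability

The decidability in Theorem 12 does not extend to all operators.

**Theorem 18.** *On S5 with at least four agents, it is undecidable whether a given vocabulary $B$ containing all $K_i$ satisfies* **PLKw** $\preceq B$.

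Let $\mu:\Sigma^2\rightharpoonup\Sigma$ be a partial function on a finite set. A *triangle* of height $n$ is an array $c(i,t)\in\Sigma$, for $i,t\ge0$ and $i+t\le n$, satisfying
$$c(i,t+1)=\mu\big(c(i,t),c(i+1,t)\big)\qquad(i+t<n).$$
It is undecidable whether triangles of every height exist. This follows from Kari's theorem [Kar92] that tiling the plane is undecidable for Wang tile sets in which the north and west colours determine the tile. Take $\mu(s,s')$ to be the tile, if any, that fits to the right of $s$ and below $s'$.

*Proof of Theorem 18.* Let the agents include $a,a',b,b'$, and assume $\Sigma=\{4,\dots,N\}$.

*The vocabulary.* Call the $a$-cells *nodes*. Two nodes are adjacent if some $a'$-cell meets both. For properties of nodes, $\Box=K_aK_{a'}$ quantifies over adjacent nodes. Let $\Diamond$ be its dual. The following notions are expressible in **EL** with the single variable $x$.

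- A node is *mixed* if $Kw_ax$ fails there. Otherwise it has a *bit*, the value of $x$.
- The *level* of an unmixed node is the largest $j\in\{1,\dots,N\}$ for which $\Diamond^j\Box^{j-1}\mathit{mixed}$ holds there, or 0 if there is none.
- A *head* is a node of level 1, 2 or 3. Its *successors* are the adjacent heads of the next level, cyclically.
- An *$s$-flag* is a node of level $s\in\Sigma$. It is *usable* if it has adjacent heads and they all have the same bit. It is *raised* if, in addition, its own bit differs from theirs.
- A head is *in state $s$* if it is adjacent to a raised $s$-flag and to no raised flag of another level.
- A head *calls for* $\mu(s,s')$, if this is defined, when it is in state $s$, has a successor, and all its successors are in state $s'$.

Let $D(x)$ change only the bits of usable flags, in such a way that a usable $s$-flag becomes raised exactly when all adjacent heads call for $s$. It preserves mixedness, levels and usability. Put
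$$E(x)=Kw_ax\vee\Diamond(\text{head in some state}).$$
Note that $D(\neg x)\equiv\neg D(x)$ and $E(\neg x)\equiv E(x)$. Let $B_\mu$ consist of $\top,\neg,\wedge,\leftrightarrow$, all $K_i$, the $Kw_i$ for $i\ne a$, and $D,E$.

*Suppose there is no triangle of height $n$.* A head in state $s$ under $D(x)$ calls for $s$ under $x$. If a head were in some state under $D^n(x)$, following successors would therefore give a triangle of height $n$. So $E(D^n(x))\equiv Kw_ax$, and **PLKw** $\preceq B_\mu$.

*Suppose there are triangles of every height.* By compactness there is an infinite array $c$ satisfying the same equation. We construct a gate with a barrier for $B_\mu$.

First we give four frames $\Pi_j$ for $a,a'$. Each has a root and two sets $X^0_j,X^1_j$, such that $Kw_aX^d_j$ has value $d$ at the root.

The first three have two worlds in one $a$-cell. The relation of $a'$ is universal in $\Pi_1,\Pi_2$ and the identity in $\Pi_3$. Take $X^1_1=X^1_3=\emptyset$, and let $X^1_2$ contain both worlds. Obtain $X^0_j$ by changing the value at the non-root world.

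For $\Pi_4$, take an infinite path $h_0,h_1,\dots$, whose nodes have intended levels $1,2,3,1,\dots$. Attach to each $h_i$ one node of intended level $s$, for each $s\in\Sigma$. To each of these nodes, including the $h_i$, attach a path of mixed nodes whose length is its intended level. Attach one more leaf $w$ to $h_0$.

Realise each node as an $a$-cell with one world per incident edge and one extra world. Edges become two-world $a'$-cells, and extra worlds are $a'$-singletons. The root lies in $w$. Choose bits that put $h_i$ in state $c(i,0)$. The sets $X^0_4,X^1_4$ differ only on $w$, which is mixed in the first and unmixed in the second.

A node satisfies $\Box^{j-1}\mathit{mixed}$ exactly when it lies at depth at least $j$ on an attached mixed path. So the levels are as intended for both sets, and $w$ has level 0 when unmixed. After $t$ applications of $D$, the head $h_i$ is in state $c(i,t)$. Hence $E$ is always true on $w$, and $E(D^tX^0_4)=E(D^tX^1_4)$ for all $t$.

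We claim:

> (†) For every composition $\delta$ of $\neg,K_a,K_{a'},Kw_{a'},D,E$, there is $j$ such that $\delta X^0_j$ and $\delta X^1_j$ agree at the root.

On the small frames $D$ is the identity. So if $\delta$ uses only $\neg$ and $D$, take $j=1$. Otherwise consider the first other operator applied. For $K_a$ or $K_{a'}$, take $j=1$ after an even number of negations and $j=2$ after an odd number. For $Kw_{a'}$ take $j=3$, and for $E$ take $j=4$. In each case that operator makes the two sets equal. This proves (†).

The gate has two *sides*. Side 0 has *blocks* $0,\dots,4$, and side 1 has blocks $1,\dots,4$. Each block is a disjoint union of the four frames, with all worlds coloured $\mathit{test}$. Let $X$ be $X^1_j$ on $\Pi_j$ in block $j$, and $X^0_j$ on $\Pi_j$ in every other block. Complete the gate as follows.

- $s_1=X$, and $s_0$ consists of the remaining test worlds.
- The four roots of each block and one new world of colour $\mathit{link}$ form a $b'$-cell. On each side, the remaining test worlds and one further link also form a $b'$-cell.
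- The links of side $e$ and one new world of colour $\mathit{out}$ form a cell for both $a$ and $a'$. That world alone forms a $b'$-cell and the $b$-cell $o_e$.
- All links form one $b$-cell. Any further agents have the relation of $a'$.

The **PLKw** formula
$$\Diamond_b^{\mathit{out}}\neg\Diamond_a^{\mathit{link}}\neg\Diamond_{b'}^{\mathit{test}}Kw_ax$$
crosses the gate, because $\Diamond_{b'}^{\mathit{test}}Kw_aX$ holds at every link except that of block 0.

Call a set *raw* if it is public outside the test worlds, and on the test worlds is constant or equal to $\delta X$ for some $\delta$ as in (†). Call a set *$j$-blind* if it agrees on corresponding worlds of the two sides, and on corresponding worlds of blocks 0 and $j$, including their links. These identifications generate a colour-preserving bisimulation for all agents except $b$.

The raw sets and the $j$-blind sets, for $j=1,\dots,4$, together form a barrier. They include the public sets and satisfy (B1). For (B2):

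- Operators not mentioning $b$ preserve $j$-blindness, by bisimulation invariance.
- Operators mentioning neither $b$ nor $b'$ preserve rawness.
- An attitude of $b'$ turns a raw set into a $j$-blind set for some $j$. By (†), the $b'$-cells of blocks 0 and $j$ have equal views. The two cells of non-roots also have equal views, since each frame occurs with both of its sets on each side.
- An attitude of $b$, with any reset, yields a raw set.

By Lemma 9, **PLKw** is exponentially more succinct than $B_\mu$. Thus **PLKw** $\preceq B_\mu$ exactly when the heights of triangles are bounded. ∎

## 7 Comparison with the literature

Van Ditmarsch, Fan, van der Hoek and Iliev [vDFvdHI14] prove that contingency logic is exponentially more succinct than basic modal logic. French, van der Hoek, Iliev and Kooi [FvdHIK11] obtain exponential gaps for 'everybody knows' and for public announcements on S5 with at least four agents. These proofs use the formula-size games of [AI03] or the corresponding syntax trees. Theorem 11 holds on two-agent S5, allows extra Boolean connectives in the target, and goes in both directions. We know of no earlier proof that knowing that is exponentially more succinct than knowing whether.

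The closest work to Theorem 12 is by Berkholz, Kuske and Schwarz [BKS24]; see also [Pfa26]. They keep the modality fixed and vary the Boolean basis. They find two succinctness classes on reflexive models and one on single-agent S5. Linear definability is their notion of a locally read-once operator, applied to modal operators, and Lemma 6 is their argument. We vary the modalities, and prove necessity for attitudes already on two-agent S5.

Schnoor [Sch14] obtains complex succinctness orders for other families of modalities. The survey [BtCGM26] covers languages generated by arbitrary modal connectives, including undecidability results about their expressive power. In Theorem 18 all the languages have the same expressive power.

Some ingredients are borrowed. The halving argument in Lemma 9 is familiar from register allocation [SU70]. The coordinate flips in Lemma 15 follow the idea of [CFI92]. The operator $V_i$ is modelled on the controlled negation of [Tof80]. Expressing $\Diamond_i^\Gamma$ by $Kw_i$ is a form of the observation in [FWvD13] that knowledge becomes definable where the agent is ignorant of something.

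## 8 Conclusions and further research

We have proved the following on S5.

- With at least two agents, **PLKw** and **EL** are each exponentially more succinct than the other.
- With at least two agents, translation between attitude vocabularies is polynomial or exponential, and it is decidable which. These vocabularies are finite, contain $\leftrightarrow$ and $K$ or $Kw$, and give all agents the same attitudes.
- With at least two agents, no attitude vocabulary is most succinct. All of them translate polynomially into the fixed vocabulary $B^*$.
- With at least four agents and arbitrary definable operators, the existence of a polynomial translation of **PLKw** is undecidable.

The following questions remain.

- What is the classification for vocabularies without $\leftrightarrow$?
- What is it on reflexive models? Our lower bounds carry over, but the translations in Theorem 12 use introspection.
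- Is there a most succinct vocabulary on multi-agent S5 when all definable operators compete?
- Does Theorem 18 hold for two or three agents?

## References

[AI03] M. Adler and N. Immerman. An $n!$ lower bound on formula size. *ACM Transactions on Computational Logic*, 4(3):296–314, 2003.

[BKS24] C. Berkholz, D. Kuske, and C. Schwarz. Boolean basis, formula size, and number of modal operators. arXiv:2408.11651, 2024.

[BtCGM26] N. Bezhanishvili, B. ten Cate, A. Ganguly, and A. Meier. Modal fragments. arXiv:2603.05055, 2026.

[CFI92] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[FvdHIK11] T. French, W. van der Hoek, P. Iliev, and B. Kooi. Succinctness of epistemic languages. In *Proc. of 22nd IJCAI*, 2011.

[FWvD13] J. Fan, Y. Wang, and H. van Ditmarsch. Knowing whether. arXiv:1312.0144, 2013.

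[FWvD15] J. Fan, Y. Wang, and H. van Ditmarsch. Contingency and knowing whether. *Review of Symbolic Logic*, 8(1):75–107, 2015.

[Kar92] J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM Journal on Computing*, 21(3):571–586, 1992.

[Pfa26] S. Pfau. Boolean basis and succinctness of modal logic and computation tree logic via Hella-Vilander games. arXiv:2611.41525, 2026.

[Pra75] V. R. Pratt. The effect of basis on size of Boolean expressions. In *Proc. of 16th FOCS*, pages 119–121, 1975.

[Sch14] H. Schnoor. The relative succinctness and expressiveness of modal logics can be arbitrarily complex. arXiv:1410.5993, 2014.

[SU70] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17(4):715–728, 1970.

[Tof80] T. Toffoli. Reversible computing. In *Proc. of 7th ICALP*, pages 632–644, 1980.

[vDFvdHI14] H. van Ditmarsch, J. Fan, W. van der Hoek, and P. Iliev. Some exponential lower bounds on formula-size in modal logic. In *Advances in Modal Logic*, volume 10, 2014.
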